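# Bands around the intercept-updated model-based ROC (mROC) curve: how narrow they can be, and how small a miscalibration can be detected

Claude

*Autonomous unpublished manuscript*

**Abstract**

**Background:** The model-based ROC (mROC) curve is the ROC curve that a calibrated risk prediction model should produce. The empirical curve is known to converge to it. In finite samples the gap between the curves has been judged by simulation, and it has not been known how much a better comparison could gain.

**Methods:** We consider independent binary responses and condition on the predicted risks and on the numbers of cases and controls, $n_1$ and $n_0$. We draw the mROC curve after updating the model's intercept, and measure its largest gap from the empirical curve at a common cutoff, in units of events. The effect of case-mix is summarized by an explicit function $W$.

**Results:** If the model is calibrated up to its intercept, the gap reaches $x+1$ with probability at most $2e^{-W(x)}\le 2\exp\{-2x^2(1/n_0+1/n_1)\}$, for every $x>0$, sample size, and case-mix. For untied risks, we prove that the resulting band is nearly the narrowest possible in two regimes. At a fixed level $\gamma$, as the total binomial variance grows, its error probability is asymptotically at least $\gamma-\gamma^4/8$. As $\gamma\to0$, its half-width cannot be reduced by more than three events plus a vanishing fraction, uniformly over sample sizes and case-mixes. If the half-width also grows, no conditional test can guarantee detection of a gap that is smaller by a fixed fraction. In contrast, the vertical distance between the curves can converge arbitrarily slowly.

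**Conclusion:** The mROC comparison can be given a finite-sample band without simulation. In the two regimes above, little room is left for narrowing it.

## Background

External validation of a risk prediction model involves both discrimination and calibration. Sadatsafavi, Saha-Chaudhuri, and Petkau (1) linked the two through the mROC curve, which is computed from the predicted risks alone. They proved that the empirical ROC and mROC curves converge to each other under moderate calibration (2), and they based a test on the area between the curves. Their convergence result has no rate. Their test uses Monte Carlo simulation and combines two dependent p-values by an approximation. They left open the development of simulation-free inference, and suggested treating the two curves as cumulative distribution functions (CDFs) for this purpose.

Later work turned to partial sums of prediction errors (3). It includes the Brownian bridge test of Sadatsafavi and Petkau (4), whose guarantee is asymptotic. Calibration tests with finite-sample validity have been built on other statistics (5,6), but they do not give a band on the ROC plot.

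The natural benchmark for such a band is the Dvoretzky–Kiefer–Wolfowitz inequality with Massart's constants (7), which Reeve (8) reproved and refined by a reverse martingale argument. It concerns identically distributed observations. Wei and Dudley (9) and Greene and Wellner (10) proved two-sample versions for groups of equal size and conjectured versions for unequal sizes. On the ROC plot, their setting corresponds to a model that assigns everyone the same risk. With unequal risks and a fixed number of events, the set of cases is a rejective sample in the sense of Hájek (11). For such samples, Bertail and Clémençon (12) proved a Bennett-type inequality for a single weighted sum, with an unspecified leading constant and for sufficiently large variance.

In this work we prove an inequality that covers all cutoffs at once, for arbitrary risks and with explicit constants. We then prove lower bounds showing, for each case-mix separately, how far the resulting band and test can be improved. The upper bound adapts Reeve's martingale idea. It also uses Darroch's theorem (13) to control ratios of probabilities, as in Pitman (14). The main new step is a convexity property that lets one martingale serve all cutoffs, however heterogeneous the risks are. The lower bounds use the classical method of exponential tilting.

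## Notation and context

A prespecified model gives predicted risks $0<\pi_1^*<\dots<\pi_n^*<1$, which we treat as fixed. The responses $Y_1,\dots,Y_n$ are independent, with true risks in $(0,1)$. The upper bounds below remain valid with tied predictions, ordered without reference to the responses. The lower bounds use the absence of ties. We consider two hypotheses:

$$H_0:\quad P(Y_i=1)=\pi_i^*\ \text{ for all } i\qquad\text{(calibration)},$$

$$H_I:\quad \operatorname{logit}P(Y_i=1)=a+\operatorname{logit}\pi_i^*\ \text{ for all } i\text{ and some } a\qquad\text{(calibration up to the intercept)}.$$

Clearly $H_0$ implies $H_I$. Let $n_1=\sum Y_i$ and $n_0=n-n_1$, both assumed positive, and write $P_c$ for probability conditional on $n_1$.

The *updated risks* $p_i$ are obtained by adding to each $\operatorname{logit}\pi_i^*$ the constant that makes $\sum p_i=n_1$. A common shift of the logits does not change the distribution of the responses given their total. Under $H_I$, therefore, $P_c$ is the distribution of independent Bernoulli($p_i$) variables given that they sum to $n_1$. We set

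$$v=\frac{n_0n_1}{n},\qquad V=\sum_{i=1}^n p_i(1-p_i)\le v .$$

## The distance between the empirical ROC and updated mROC curves

At the cutoff that declares individuals $j+1,\dots,n$ positive, the empirical ROC curve has the vertex

$$\Big(\frac1{n_0}\sum_{i>j}(1-Y_i),\ \frac1{n_1}\sum_{i>j}Y_i\Big).$$

Replacing $Y_i$ by $p_i$ gives the *updated mROC curve*. It coincides with the mROC curve of (1) when the observed and predicted numbers of events agree. We join successive vertices by straight lines.

The two vertices at a common cutoff differ by $C_j\cdot(1/n_0,\,-1/n_1)$, where

$$C_j=\sum_{i\le j}(Y_i-p_i),\qquad C_0=C_n=0 .$$

Our statistic is

$$T_n=\max_j|C_j|\qquad\text{(ROC gap statistic)}.$$

Thus $T_n/v$ is the largest difference between the empirical and model-based Youden indices. The *band of half-width $x$* is the region swept out by sliding the updated mROC curve by up to $x\cdot(1/n_0,-1/n_1)$ in either direction. The empirical curve lies in this band exactly when $T_n\le x$. Sliding an ROC curve obliquely to form a band goes back to Campbell (15).

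## The connection between case-mix and the width of the band

Let $\psi_i(\theta)=\log(1-p_i+p_ie^\theta)-p_i\theta$ be the cumulant generating function of a centered Bernoulli($p_i$) variable. For $x\ge0$, define the *case-mix exponent*

$$W(x)=\sup_{\eta\le0\le\alpha}\Big[(\alpha-\eta)x-\sum_{i=1}^n\max\{\psi_i(\alpha),\psi_i(\eta)\}\Big].$$

This is a concave maximization in two variables. It can be read as the Kullback–Leibler cost of the cheapest way to move $x$ expected events from one part of the sample to the rest. Let $h(u)=(1+u)\log(1+u)-u$.

**Theorem 1.** *Under $H_I$, for every sample size, every case-mix, and every $x>0$,*

$$P_c(T_n\ge x+1)\le2e^{-W(x)},\qquad\text{and}\qquad W(x)\ge\max\Big\{\frac{2x^2}{v},\ V\,h\Big(\frac{2x}{V}\Big)\Big\}.$$

The proof is in ***Supplementary Material – Sections 1 to 3***. For a level $\gamma\in(0,1)$, put

$$\ell=\log(2/\gamma),\qquad z=\sup\{x\ge0:\ W(x)\le\ell\}.$$

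Letting $x$ decrease to $z$ shows that the band of half-width $z+1$ contains the whole empirical curve with probability at least $1-\gamma$. Moreover,

$$z\le\min\Big\{\sqrt{v\ell/2},\ \ \sqrt{V\ell/2}+\ell/6\Big\}.$$

The first expression needs only the numbers of cases and controls. The second benefits from a wide spread of risks, which makes $V$ smaller than $v$.

The next result limits any further narrowing. It applies to the case-mix at hand, whatever that may be.

**Theorem 2.** *Assume $H_I$ and untied predicted risks.*

*(a) Let $\ell\ge10$, and set*

$$\delta=\frac{5+2\log\ell}{\ell},\qquad z_-=(1-\delta)z-2 .$$

*If $z_->0$, there is a cutoff $j$ with $P_c(C_j\ge z_-)>\gamma$. Hence no band of half-width less than $z_-$ has coverage $1-\gamma$.*

*(b) Fix $\gamma\in(0,1)$. Along any sequence of samples with $V\to\infty$, we have $z/\sqrt V\to\sqrt{\ell/2}$ and*

$$\liminf P_c(T_n>z+1)\ge\gamma-\gamma^4/8 .$$

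The proof is in ***Supplementary Material – Section 4***. Part (a) concerns small levels. The fraction $\delta$ tends to zero with $\gamma$ and depends on neither the sample size nor the case-mix. Part (b) concerns conventional levels. At $\gamma=0.05$, the error probability never exceeds 0.05 and is eventually above 0.049999.

## The band as a test for calibration, and a limit on all competing tests

The *band test* rejects $H_I$ when $T_n>z+1$. To describe its power, take arbitrary true risks and shift their logits by a constant so that they sum to $n_1$. Call the results $r_i$, and define

$$\Delta=\max_j\Big|\sum_{i\le j}(r_i-p_i)\Big|\qquad\text{(true ROC gap)}.$$

Then $\Delta=0$ exactly when $H_I$ holds. For $\beta\in(0,1)$, let $b=\log(1/\beta)$ and define the margin

$$m(\Delta)=1+\sqrt{(V+2\Delta)\,b/2}+b/6 .$$

**Theorem 3.** *Let the predicted risks be untied, and let level and power be conditional on $n_1$.*

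*(a) If $\Delta-m(\Delta)\ge z+1$, the band test has power at least $1-\beta$.*

*(b) Let $\ell\ge10$. For every $\Delta>0$ with $\Delta+m(\Delta)\le z_-$, there are true risks with gap $\Delta$ against which every test of $H_I$ with level $\gamma$ has power at most $\beta$.*

*(c) Fix $\beta,\varepsilon\in(0,1)$, and consider any sequence of samples and levels with $\gamma\to0$ and $z\to\infty$. Eventually, (a) applies to all $\Delta\ge(1+\varepsilon)z$ and (b) applies to all $0<\Delta\le(1-\varepsilon)z$.*

In the regime of part (c), $z$ is therefore the detection threshold for the given case-mix, including the leading constant. Part (b) covers tests based on areas, grouping, smoothing, or any other use of the responses.

The band also gives a simulation-free counterpart of the unified test in (1). Let

$$p_T=\min\big\{1,\ 2\exp[-W(\max\{T_n-1,0\})]\big\},$$

with $p_T=1$ if all responses are equal. Let $p_A$ be the probability under $H_0$ that the number of events is at least as far from $\sum\pi_i^*$ as observed. It can be computed exactly by convolution. Then

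$$p_U=p_Ap_T\{1-\log(p_Ap_T)\}$$

is a valid p-value for $H_0$ at every sample size. This is Fisher's combination. It needs no adjustment for dependence, because $p_A$ depends only on $n_1$ and $p_T$ is valid given $n_1$. The proofs for this section are in ***Supplementary Material – Section 5***.

## Stylized examples

Three examples show why Theorem 1 takes the form it does. Details are in ***Supplementary Material – Section 6***.

First, the gap cannot be measured vertically, as it would be if the curves were compared as CDFs. For any positive sequence $\varepsilon_n\to0$, there is a calibrated model with a continuous, strictly increasing CDF of risks for which the largest vertical distance is at least $\varepsilon_n$ with probability tending to one. This holds for both the original and the updated mROC curves.

Second, $v$ cannot simply be replaced by $V$ in the exponent $2x^2/v$, although the Brownian bridge approximation suggests this. In a sample made of a very low-risk group and a very high-risk group, the tail of $T_n$ is heavier than any Gaussian tail on the scale $\sqrt V$.

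Third, some correction like the "$+1$" is needed. If ties are allowed, it cannot be replaced by a constant below $1/4$, even if the factor 2 is enlarged.

## Application

The case study in (1) validated two models for exacerbations of chronic obstructive pulmonary disease in 832 patients. The published event counts are enough to give a 95% band, with half-width $\sqrt{v\ell/2}+1$ (***Table 1***). We did not use individual-level data, so we report no test results. With the predicted risks available, $W$ would give a band at least as narrow.

***Table 1:*** 95% bands around the updated mROC curve, valid for any case-mix

| Outcome | Cases / controls | $v$ | Half-width (events) | Horizontal shift | Vertical shift |
|---|---|---|---|---|---|
| All exacerbations | 454 / 378 | 206.3 | 20.5 | 0.054 | 0.045 |
| Severe exacerbations | 73 / 759 | 66.6 | 12.1 | 0.016 | 0.166 |

## Discussion

We have given a finite-sample bound on the gap between the empirical ROC and updated mROC curves, together with lower bounds governed by the same function of the case-mix. An empirical curve that leaves the band is evidence of miscalibration that no intercept update can remove.

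Unlike the bridge approximation (4), the guarantee holds at every sample size. Unlike the two-sample inequalities (9,10), it allows arbitrary risks and group sizes, although the one-event correction means that it does not settle the conjectures in those papers. Compared with the inequality for a single sum under rejective sampling (12), it controls all partial sums at once, with leading constant one for each direction. For a given data set, the distribution of $T_n$ could also be computed by recursion. The bounds add a formula that is available before the risks are known, and a limit on what other tests can achieve.

The results have limitations. They assume independent responses and a model that was not fitted to the validation sample. Theorems 2(a) and 3(b) are informative only at small levels. The optimality in Theorem 3 concerns the worst alternative with a given gap, and that alternative need not have a monotone calibration curve. At conventional levels, or against a particular smooth miscalibration, the area statistic of (1) may be more powerful. The smallest valid correction in Theorem 1, with ties allowed, lies between $1/4$ and $1$ and remains to be determined.

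## References

1. Sadatsafavi M, Saha-Chaudhuri P, Petkau J. Model-based ROC curve: examining the effect of case mix and model calibration on the ROC plot. Med Decis Making. 2022;42:487–499. arXiv:2003.00316.
2. Van Calster B, Nieboer D, Vergouwe Y, De Cock B, Pencina MJ, Steyerberg EW. A calibration hierarchy for risk models was defined: from utopia to empirical data. J Clin Epidemiol. 2016;74:167–176.
3. Arrieta-Ibarra I, Gujral P, Tannen J, Tygert M, Xu C. Metrics of calibration for probabilistic predictions. J Mach Learn Res. 2022;23(351):1–54.
4. Sadatsafavi M, Petkau J. Non-parametric inference on calibration of predicted risks. Stat Med. 2024. arXiv:2307.09713.
5. Henzi A, Puke M, Dimitriadis T, Ziegel J. A safe Hosmer–Lemeshow test. arXiv:2203.00426.
6. Chatterjee A, Barber RF. A ranking approach for measuring calibration. arXiv:2609.13100.
7. Massart P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann Probab. 1990;18:1269–1283.
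8. Reeve HWJ. A short proof of the Dvoretzky–Kiefer–Wolfowitz–Massart inequality. arXiv:2403.16651.
9. Wei F, Dudley RM. Two-sample Dvoretzky–Kiefer–Wolfowitz inequalities. Stat Probab Lett. 2012;82:636–644.
10. Greene E, Wellner JA. Finite sampling inequalities: an application to two-sample Kolmogorov–Smirnov statistics. Stoch Process Appl. 2016;126:3701–3715.
11. Hájek J. Asymptotic theory of rejective sampling with varying probabilities from a finite population. Ann Math Stat. 1964;35:1491–1523.
12. Bertail P, Clémençon S. Sharp exponential inequalities in survey sampling: conditional Poisson sampling schemes. arXiv:1610.03776.
13. Darroch JN. On the distribution of the number of successes in independent trials. Ann Math Stat. 1964;35:1317–1321.
14. Pitman J. Probabilistic bounds on the coefficients of polynomials with only real zeros. J Combin Theory Ser A. 1997;77:279–303.
15. Campbell G. Advances in statistical methodology for the evaluation of diagnostic and laboratory tests. Stat Med. 1994;13:499–508.
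16. Bender EA. Central and local limit theorems applied to asymptotic enumeration. J Combin Theory Ser A. 1973;15:91–111.

---

# Supplementary Material

Throughout, $P$ is the distribution of independent $Y_i\sim\text{Bernoulli}(p_i)$, where $0<p_i<1$ and $\sum p_i=n_1$ is an integer. We write

$$S_j=\sum_{i\le j}Y_i,\qquad \mu_j=\sum_{i\le j}p_i,\qquad \Psi_j=\sum_{i\le j}\psi_i,\qquad P_c=P(\,\cdot\mid S_n=n_1).$$

The expression maximized in the definition of $W(x)$ is denoted by $G_x(\alpha,\eta)$. As a supremum of nondecreasing affine functions, $W$ is nondecreasing, convex, and lower semicontinuous. Also $W(0)=0$. In Sections 1 to 3, the $p_i$ may be tied and in any order.

We use two published facts about a sum $S$ of independent Bernoulli variables with mean $\mu$ and variance $\sigma^2$.

- **Fact A** (13,14). The probability function of $S$ is log-concave, and every mode differs from $\mu$ by less than 1.
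- **Fact B** (14,16). As $\sigma\to\infty$, $\sup_s|\sigma P(S=s)-\phi((s-\mu)/\sigma)|\to0$, where $\phi$ is the standard normal density.

## Section 1: Properties of the case-mix exponent

Write $\psi_p(\theta)=\log(1-p+pe^\theta)-p\theta$, and let $p(\theta)=\operatorname{expit}(\operatorname{logit}p+\theta)$ be the risk $p$ *tilted* by $\theta$. Then

$$\psi_p'(\theta)=p(\theta)-p,\qquad \psi_p''(\theta)=p(\theta)\{1-p(\theta)\}.$$

In particular, $\psi_p$ is strictly convex with minimum $\psi_p(0)=0$, and $|\psi_p'|<1$.

**Lemma 1:** Let $\theta<0<\alpha$.

(a) The function $\{\psi_p(\alpha)-\psi_p(\theta)\}/\{p(1-p)\}$ is strictly decreasing in $p\in(0,1)$.

(b) If $\alpha\le-\theta$ and $\psi_p(\alpha)=\psi_p(\theta)$, then $-\psi_p'(\theta)\le\psi_p'(\alpha)$.

**Proof:** (a) The function $D(p)=\psi_p(\alpha)-\psi_p(\theta)$ vanishes at 0 and 1, and

$$D'''(p)=\frac{2(e^\alpha-1)^3}{(1-p+pe^\alpha)^3}-\frac{2(e^\theta-1)^3}{(1-p+pe^\theta)^3}>0 .$$

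Its second divided difference at the points $0,1,p$ is $D(p)/\{p(p-1)\}$, which is therefore strictly increasing.

(b) Put $c=\operatorname{logit}p+(\alpha+\theta)/2$, $\omega=(\alpha-\theta)/2$, and

$$g(s)=\frac{\operatorname{expit}(c+s)+\operatorname{expit}(c-s)}2=\frac12+\frac{\sinh c}{2(\cosh c+\cosh s)} .$$

The assumption $\int_\theta^\alpha\psi_p'=0$ says that $p$ is the average of $g$ over $[0,\omega]$. If $c>0$, then $g$ is strictly decreasing there, so $p<g(0)=\operatorname{expit}(c)\le p$, a contradiction. Hence $c\le0$ and $g$ is nondecreasing. It follows that $p\le g(\omega)=p+\{\psi_p'(\alpha)+\psi_p'(\theta)\}/2$. ∎

**Lemma 2:** For $x>0$:

(a) $W(x)\ge2x^2/v$.

(b) $W(x)\ge Vh(2x/V)$. Also, for any $b>0$, $W(x)\ge b$ whenever $x\ge\sqrt{Vb/2}+b/6$.

(c) If $x\le V/2$, then $W(x)\le Vh(-2x/V)\le4x^2/V$. Consequently $z\ge\frac12\min\{V,\sqrt{V\ell}\}$.

**Proof:** (a) Fix $t>0$, and let $\eta^*$ minimize the convex function $\sum\max\{\psi_i(\eta+t),\psi_i(\eta)\}$ over the real line. This function decreases for $\eta<-t$ and increases for $\eta>0$, so $\eta^*\in[-t,0]$.

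Zero is a subgradient at $\eta^*$. Hence there are weights $w_i\in[0,1]$ for which the minimum equals $R(t)$, where

$$R(s)=\min_\eta\sum\{w_i\psi_i(\eta+s)+(1-w_i)\psi_i(\eta)\}.$$

We have $R(0)=R'(0)=0$. At the minimizing $\eta$ for a given $s$, put $V_1=\sum w_i\psi_i''(\eta+s)$ and $V_0=\sum(1-w_i)\psi_i''(\eta)$. Implicit differentiation gives

$$R''(s)=\frac{V_1V_0}{V_1+V_0}\le\frac{V_1+V_0}4 .$$

Stationarity in $\eta$ means that $\sum\{w_ip_i(\eta+s)+(1-w_i)p_i(\eta)\}=n_1$. The weights in this sum total $n$, so concavity of $u(1-u)$ gives $V_1+V_0\le v$. Thus $R(t)\le vt^2/8$, and $W(x)\ge tx-vt^2/8$. Take $t=4x/v$.

(b) Since $|(\log\psi_i'')'|\le1$, integrating twice gives

$$p_i(1-p_i)(e^{-|\theta|}-1+|\theta|)\le\psi_i(\theta)\le p_i(1-p_i)(e^{|\theta|}-1-|\theta|).\tag{S1}$$

Taking $\alpha=-\eta=t$ yields $W(x)\ge\sup_{t\ge0}\{2tx-V(e^t-1-t)\}=Vh(2x/V)$. The second claim is the usual Bernstein inversion. Use $e^t-1-t\le t^2/\{2(1-t/3)\}$ at $t=s/(1+s/3)$, where $s=\sqrt{2b/V}$.

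(c) With $t=\max\{\alpha,-\eta\}$, (S1) gives $G_x(\alpha,\eta)\le2tx-V(e^{-t}-1+t)$. The supremum over $t$ is $Vh(-2x/V)$, and $h(-u)\le u^2$ on $[0,1]$. ∎

## Section 2: The convexity property

Fix $x>0$. For $\theta\le0$, define

$$F(\alpha,\theta)=(\alpha-\theta)x-\sum_{i=1}^n\{\psi_i(\alpha)-\psi_i(\theta)\}_+,\qquad H(\theta)=\max_{0\le\alpha\le-\theta}F(\alpha,\theta).$$

The function $H$ is continuous, $H(0)=0$, and $H(\theta)\ge F(0,\theta)=-\theta x\ge0$.

**Lemma 3:** $H$ is convex as a function of $\zeta=e^\theta\in(0,1]$.

**Proof:** Fix $\theta_1<0$. We construct a smooth function $\kappa\le H$ near $\theta_1$ with $\kappa(\theta_1)=H(\theta_1)$ and $\kappa''(\theta_1)-\kappa'(\theta_1)>0$. The last condition says that $\kappa$ has a positive second derivative in $\zeta$. This suffices. If $H$ rose above one of its chords in $\zeta$, then $H$ minus the chord would have an interior maximum. The function $\kappa$ constructed at that point, minus the chord, would have a local maximum there too, which is impossible.

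*Step 1: the maximizer.* Let $\alpha_1$ attain $H(\theta_1)$. The derivative of $F(\cdot,\theta_1)$ at 0 is $x>0$, so $\alpha_1>0$. Put

$$u_i=\psi_i'(\alpha_1)>0,\qquad d_i=-\psi_i'(\theta_1)>0 .$$

Let $I_+$ and $I_0$ be the sets of indices at which $\psi_i(\alpha_1)-\psi_i(\theta_1)$ is positive and zero, respectively.

The left derivative of $F(\cdot,\theta_1)$ at $\alpha_1$ is $x-\sum_{I_+}u_i\ge0$. If $\alpha_1<-\theta_1$, the right derivative is $x-\sum_{I_+\cup I_0}u_i\le0$. We can therefore choose weights $w_i$, equal to 1 on $I_+$, in $[0,1]$ on $I_0$, and 0 elsewhere, such that

$$\rho:=x-\sum w_iu_i\ge0,\qquad\text{with }\rho=0\text{ if }\alpha_1<-\theta_1 .$$

*Step 2: a path that preserves the equalities.* By Lemma 1(a), all indices in $I_0$ share one risk $p$. We choose a smooth path $\alpha(\theta)$ with $\alpha(\theta_1)=\alpha_1$, along which $\psi_i(\alpha(\theta))=\psi_i(\theta)$ for all $i\in I_0$.

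- If $\alpha_1=-\theta_1$, take $\alpha(\theta)=-\theta$. Since $\psi_{1/2}$ is even, Lemma 1(a) shows that any index in $I_0$ has risk $1/2$, and the equalities persist.
- If $\alpha_1<-\theta_1$ and $I_0$ is empty, take $\alpha(\theta)=\alpha_1$.
- Otherwise, solve $\psi_p(\alpha)=\psi_p(\theta)$ by the implicit function theorem. Then $\alpha'(\theta_1)=\psi_p'(\theta_1)/\psi_p'(\alpha_1)$, which lies in $[-1,0]$ by Lemma 1(b).

In each case $0\le\alpha(\theta)\le-\theta$ near $\theta_1$. At $\theta_1$ we have $\alpha'\in[-1,0]$ and $\rho\,\alpha''=0$.

*Step 3: the second derivative.* Let $\kappa(\theta)=F(\alpha(\theta),\theta)\le H(\theta)$. Strict inequalities between $\psi_i(\alpha)$ and $\psi_i(\theta)$ persist near $\theta_1$, and so do the equalities. Hence, near $\theta_1$,

$$\kappa(\theta)=\{\alpha(\theta)-\theta\}x-\sum w_i\{\psi_i(\alpha(\theta))-\psi_i(\theta)\}.$$

Differentiating at $\theta_1$ gives

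$$\kappa''-\kappa'=(1-\alpha')\rho+\sum w_i\big\{u_i+d_i+\psi_i''(\theta_1)-(\alpha')^2\psi_i''(\alpha_1)\big\}.$$

Each expression in braces is positive, because $(\alpha')^2\le1$ and

$$\psi_i''(\alpha_1)-\psi_i''(\theta_1)=(u_i+d_i)\{1-p_i(\alpha_1)-p_i(\theta_1)\}<u_i+d_i .$$

Since $x>0$, either $\rho>0$ or some $w_i>0$. Thus $\kappa''-\kappa'>0$. ∎

## Section 3: Proof of the upper bound

Let $f_{j,\nu}$ be the probability function, under $P$, of $S_j$ plus an independent Poisson variable with mean $\nu\ge0$. For $0<\mu_j+y<j$, define

$$\Lambda_j(\nu,y)=\min_\theta\{\Psi_j(\theta)-\theta y+\nu(e^\theta-1)\}.$$

**Lemma 4:** Let $s\in\{1,\dots,j\}$, $\lambda\ge0$, and $0<\mu_j+y<j$. Then

$$\log\frac{f_{j,\lambda}(s)}{f_{j,0}(s)}\ \ge\ \Lambda_j(\lambda,y)-\Lambda_j(0,y)\qquad\text{if }\mu_j+y\le s-1,$$

and the reverse inequality holds if $\mu_j+y=s$.

**Proof:** We have $\partial_\nu\log f_{j,\nu}(s)=e^\tau-1$, where $e^\tau=f_{j,\nu}(s-1)/f_{j,\nu}(s)$. Also $\partial_\nu\Lambda_j(\nu,y)=e^{\theta_\nu}-1$, where $\theta_\nu$ solves $\Psi_j'(\theta)+\nu e^\theta=y$.

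The tilted distribution proportional to $e^{\tau k}f_{j,\nu}(k)$ gives equal probabilities to $s-1$ and $s$. For a sum of Bernoulli variables, Fact A would make both values modes and place the mean in $[s-1,s]$. The same conclusion holds here, as is seen by replacing the Poisson variable with a Binomial$(L,\nu/L)$ variable, using its own value of $\tau$, and letting $L\to\infty$. Therefore

$$s-1\le\mu_j+\Psi_j'(\tau)+\nu e^\tau\le s .$$

The middle expression increases with $\tau$. So $\tau\ge\theta_\nu$ in the first case and $\tau\le\theta_\nu$ in the second. Integrate over $\nu\in[0,\lambda]$. ∎

**Proposition:** For risks in any order and any $x>0$,

$$P_c\big(\max_jC_j\ge x+1\big)\le e^{-W(x)},$$

and the same bound holds with $-C_j$ in place of $C_j$.

**Proof:** Reversing the order of the individuals turns $C_j$ into $-C_{n-j}$ and leaves $W$ unchanged. It is thus enough to prove the first statement. Fix $\eta_0\le0\le\alpha_0$. We prove the bound $\exp\{-G_x(\alpha_0,\eta_0)\}$.

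*Step 1: a reduction by symmetry.* Exchange cases with controls and also reverse the order. This turns $C_j$ into $C_{n-j}$, so the event is unchanged. Since $\psi_{1-p}(\theta)=\psi_p(-\theta)$, the pair $(-\eta_0,-\alpha_0)$ has the same value of $G_x$ in the new problem as $(\alpha_0,\eta_0)$ has in the old one. We may therefore assume $\alpha_0\le-\eta_0$. We may also assume $\eta_0<0$, as otherwise the bound equals 1.

*Step 2: the choice of $\lambda$.* By Lemma 3, $H$ has a supporting line in $\zeta$ at $e^{\eta_0}$. Its slope $-\lambda$ is nonpositive, because $H\ge0=H(0)$. Thus

$$H(\theta)+\lambda(e^\theta-1)\ \ge\ H(\eta_0)+\lambda(e^{\eta_0}-1)=:c_0\qquad\text{for all }\theta\le0.\tag{S2}$$

Taking $\theta=0$ shows that $c_0\le0$.

*Step 3: a reverse supermartingale.* Put $M_j=f_{j,\lambda}(S_j)/f_{j,0}(S_j)$. Given $S_j=s$ and $S_{j+1},\dots,S_n$, the probability that $Y_j=1$ is $p_jf_{j-1,0}(s-1)/f_{j,0}(s)$. Consequently,

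$$E_c(M_{j-1}\mid S_j=s,S_{j+1},\dots,S_n)\le\frac{p_jf_{j-1,\lambda}(s-1)+(1-p_j)f_{j-1,\lambda}(s)}{f_{j,0}(s)}=M_j .$$

The inequality allows for transitions of probability zero. So $M_n,M_{n-1},\dots,M_1$ is a nonnegative supermartingale under $P_c$, and its initial value $M_n$ is not random. Apply the second part of Lemma 4 with $y=0$ and $s=n_1$. Since $\Lambda_n(0,0)=0$,

$$\log M_n\le\Lambda_n(\lambda,0)\le\Psi_n(\eta_0)+\lambda(e^{\eta_0}-1).\tag{S3}$$

*Step 4: its value at a crossing.* Suppose $C_j\ge x+1$. Then $0<\mu_j+x\le S_j-1<j$, and Lemma 4 gives

$$\log M_j\ge\min_\theta\Big[\sup_\alpha\big\{(\alpha-\theta)x-\Psi_j(\alpha)+\Psi_j(\theta)\big\}+\lambda(e^\theta-1)\Big].$$

For $\theta\le0$, the expression in braces is at least $F(\alpha,\theta)$. The supremum is then at least $H(\theta)$, and the bracket is at least $c_0$ by (S2). For $\theta>0$, the choice $\alpha=\theta$ shows that the bracket is at least $0\ge c_0$. Hence $\log M_j\ge c_0$. Together with (S3) and $\alpha_0\le-\eta_0$, this gives

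$$\log(M_j/M_n)\ge H(\eta_0)-\Psi_n(\eta_0)\ge F(\alpha_0,\eta_0)-\Psi_n(\eta_0)=G_x(\alpha_0,\eta_0).$$

The maximal inequality for nonnegative supermartingales yields the claimed bound. Optimizing over $(\alpha_0,\eta_0)$ completes the proof. ∎

Theorem 1 and the two upper bounds on $z$ follow from the Proposition and Lemma 2.

## Section 4: Proof of the lower bounds on the band

From here on, $p_1<\dots<p_n$.

**Lemma 5:** If risks $r_i$ sum to $n_1$ and have gap $\Delta$, then $\sum r_i(1-r_i)\le V+2\Delta$.

**Proof:** By concavity, $r_i(1-r_i)\le p_i(1-p_i)+(1-2p_i)(r_i-p_i)$. Summation by parts gives

$$\sum_i(1-2p_i)(r_i-p_i)=2\sum_{j<n}(p_{j+1}-p_j)\sum_{i\le j}(r_i-p_i)\le2\Delta.\qquad∎$$

**Proof of Theorem 2(a):** For $\ell\ge10$ we have $0<\delta<1$. Put $x=(1-\delta/2)z$. Lower semicontinuity gives $W(z)\le\ell$, and convexity then gives $W(x)\le(1-\delta/2)\ell$. Since $z_->0$, we have $x>2$.

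*Step 1: the cutoff.* Because $G_x(\alpha,\eta)\le\ell-(z-x)(\alpha-\eta)$, the supremum defining $W(x)$ is attained at some $(\alpha,\eta)$. This point is not the origin, as $W(x)>0$. If exactly one coordinate were zero, moving it slightly away from zero would increase $G_x$. Hence $\eta<0<\alpha$.

The first-order condition provides weights $w_i\in[0,1]$ with

$$\sum w_i\psi_i'(\alpha)=x=-\sum(1-w_i)\psi_i'(\eta),$$

where $w_i=1$ if $\psi_i(\alpha)>\psi_i(\eta)$ and $w_i=0$ if $\psi_i(\alpha)<\psi_i(\eta)$. So $(\alpha,\eta)$ also maximizes the smooth concave function

$$G^w(\tilde\alpha,\tilde\eta)=(\tilde\alpha-\tilde\eta)x-\sum\{w_i\psi_i(\tilde\alpha)+(1-w_i)\psi_i(\tilde\eta)\},$$

with maximum value $W(x)$. By Lemma 1(a) and the absence of ties, there is an index $j$ with $w_i=1$ for $i<j$ and $w_i=0$ for $i>j$. Therefore

$$\sum_{i\le j}\psi_i'(\alpha)\ge x,\qquad-\sum_{i>j}\psi_i'(\eta)\ge x-1 .$$

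*Step 2: tilted risks.* Let $0<y\le x-1$. By continuity, there are $\tilde\eta<0<\tilde\alpha$ such that the risks

$$r_i=p_i(\tilde\alpha)\ \ (i\le j),\qquad r_i=p_i(\tilde\eta)\ \ (i>j)\tag{S4}$$

satisfy $\sum_{i\le j}(r_i-p_i)=y=-\sum_{i>j}(r_i-p_i)$. These risks sum to $n_1$ and have gap $y$. Let $Q$ be the distribution of independent responses with risks $r_i$.

On the event $\{C_j=y,\ S_n=n_1\}$, the log likelihood ratio of $Q$ to $P$ equals

$$J=(\tilde\alpha-\tilde\eta)y-\sum_{i\le j}\psi_i(\tilde\alpha)-\sum_{i>j}\psi_i(\tilde\eta).$$

Since $y\le x-1$ and $\psi_j(\tilde\eta)\le|\tilde\eta|$,

$$J\le G^w(\tilde\alpha,\tilde\eta)-(\tilde\alpha-\tilde\eta)+\psi_j(\tilde\eta)\le W(x).$$

*Step 3: the probability of one value.* Suppose in addition that $\mu_j+y$ is an integer. Under $Q$, the independent sums $S_j$ and $S_n-S_j$ have integer means, which are their modes by Fact A.

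An integer-valued variable with variance $\sigma^2$ has modal probability at least $(1+12\sigma^2)^{-1/2}$. To see this, add an independent uniform variable on $(-\frac12,\frac12)$, and recall that a density bounded by $M$ has variance at least $1/(12M^2)$. The arithmetic–geometric mean inequality and Lemma 5 now give

$$Q(C_j=y,\ S_n=n_1)\ge\frac1{1+6\sum r_i(1-r_i)}\ge\frac1{1+6V+12z}.$$

By Fourier inversion,

$$P(S_n=n_1)\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-V(1-\cos t)}\,dt\le V^{-1/2}.$$

Combining these bounds,

$$P_c(C_j=y)\ge\frac{\max\{1,\sqrt V\}}{1+6V+12z}\,e^{-(1-\delta/2)\ell}.$$

*Step 4: summing over values.* The interval $[z_-,x-1]$ has length $1+\delta z/2$. It therefore contains at least $\max\{1,\delta z/2\}$ values $y$ for which $\mu_j+y$ is an integer. Put

$$N=\max\{1,\delta z/2\}\cdot\max\{1,\sqrt V\}.$$

Then $N\ge\delta$, $N\ge\delta z/2$, and $N\ge\delta V/4$. The last inequality is immediate if $V<1$. If $V\ge1$, it follows from $z\ge\sqrt V/2$, which holds by Lemma 2(c). Hence $\delta(1+6V+12z)\le49N$, and

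$$P_c(C_j\ge z_-)\ge\frac{\delta e^{\delta\ell/2}}{49}\,e^{-\ell}=\frac{(5+2\log\ell)\,e^{5/2}}{49}\,e^{-\ell}>2e^{-\ell}=\gamma.\qquad∎$$

**Proof of Theorem 2(b):** By Lemma 2(b) and (c), $W(c\sqrt V)\to2c^2$ for each $c>0$. Hence $z/\sqrt V\to\sqrt{\ell/2}$.

Fix $L\ge2$, and choose $0=j_0<\dots<j_L=n$ so that each block of responses has variance $V/L+O(1)$ under $P$. The conditional probability function of the block totals is the product of their unconditional probability functions, divided by $P(S_n=n_1)$. Apply Fact B to each factor and sum over a bounded box. This gives

$$P_c\big(\max_{k}|C_{j_k}|\le c\sqrt V\big)\to\Pr\big(\max_k|B(k/L)|\le c\big),$$

where $B$ is a Brownian bridge. Letting $L\to\infty$ and using Kolmogorov's series,

$$\liminf P_c(T_n>c\sqrt V)\ge2\sum_{k\ge1}(-1)^{k-1}e^{-2k^2c^2}\ge2e^{-2c^2}-2e^{-8c^2}.$$

For $c>\sqrt{\ell/2}$ we eventually have $z+1<c\sqrt V$. As $c$ decreases to $\sqrt{\ell/2}$, the right side tends to $\gamma-\gamma^4/8$. ∎

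## Section 5: Power, the limit on all tests, and the unified p-value

**Proof of Theorem 3:** Under any true risks, the conditional distribution $Q_c$ of the responses is that of independent Bernoulli($r_i$) variables given their total $n_1$. Apply the Proposition and Lemma 2(b) to the $r_i$, and bound their total variance by Lemma 5. For each cutoff $j$ and each sign,

$$Q_c\Big(\pm\sum_{i\le j}(Y_i-r_i)\ge m(\Delta)\Big)\le\beta.\tag{S5}$$

(a) Use (S5) at a cutoff where the gap $\Delta$ is attained, with the sign opposite to that of the gap. With probability at least $1-\beta$, we have $|C_j|>\Delta-m(\Delta)\ge z+1$.

(b) Take the cutoff $j$ from Theorem 2(a), and take as true risks those in (S4) with $y=\Delta$. This is allowed because $\Delta<z_-\le x-1$. The likelihood ratio of $Q_c$ to $P_c$ is proportional to $\exp\{(\tilde\alpha-\tilde\eta)C_j\}$, which increases with $C_j$. By the Neyman–Pearson lemma, the test that rejects when $C_j\ge z_-$ is most powerful for its size. That size exceeds $\gamma$. Every test of level $\gamma$ therefore has power at most $Q_c(C_j\ge z_-)$, which is at most $\beta$ by (S5).

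(c) Lemma 2(c) gives $V\le2z+4z^2/\ell=o(z^2)$. Hence $m(\Delta)/\max\{\Delta,z\}\to0$ uniformly in $\Delta>0$. Also $z_-/z\to1$. Both claims follow. ∎

**Validity of the p-values:** Fix $u\in(0,1)$. Given $n_1$, let $t$ be the smallest attainable value of $T_n$ for which $p_T\le u$, if there is one. Then $t>1$, and under $H_I$, Theorem 1 gives

$$P_c(p_T\le u)=P_c(T_n\ge t)\le2e^{-W(t-1)}\le u .$$

Under $H_0$, $p_A$ is a function of $n_1$ and is stochastically no smaller than a standard uniform variable. Therefore

$$\Pr(p_Ap_T\le u)\le E\min\{1,u/p_A\}\le\int_0^1\min\{1,u/s\}\,ds=u(1-\log u).$$

The right side is increasing in $u$, so $p_U$ is a valid p-value. ∎

## Section 6: Details of the stylized examples

**Vertical distance.** Here individuals are sampled at random and probabilities are unconditional. By enlarging the sequence, we may assume that $\varepsilon_n$ decreases strictly to zero and that $n\varepsilon_n\to\infty$. Choose a continuous, strictly increasing function $q$ from $[0,1]$ onto $[0,1]$ with $q(1-2\varepsilon_n)=1-n^{-2}$ for all large $n$. Let $\pi^*=q(U)$ with $U$ uniform, and let the model be calibrated.

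With probability tending to one, at least $n\varepsilon_n$ individuals have $U>1-2\varepsilon_n$. The probability that any such individual is a control is at most $1/n$. When none is, the empirical curve reaches height at least $\varepsilon_n$ at false positive rate zero. Both mROC curves tend to zero at that point, because all predicted and updated risks are below 1.

**No Gaussian bound in terms of $V$.** Take $N$ individuals with risk $1/N$ and $N$ with risk $1-1/N$, and let $n_1=N$. Then $V\to2$ as $N\to\infty$. The total equals $N$ exactly when the number of cases in the first group equals the number of controls in the second. Before conditioning, these two counts are independent Binomial$(N,1/N)$ variables. For each integer $t\ge1$,

$$\liminf_{N\to\infty}P_c(T_n\ge t-1)\ge\frac{e^{-2}}{(t!)^2}.$$

The logarithm of the right side is of order $-t\log t$. Hence no constants $A,c>0$ give $P_c(T_n\ge x+A)\le Ae^{-cx^2/V}$ for all samples and all $x>0$. A small perturbation of the risks removes the ties without changing this conclusion.

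**The correction.** Let $n$ be even and let all $p_i=1/2$. The outcome in which the first half of the individuals are the cases has $T_n=n/4$, and its conditional probability is

$$\binom n{n/2}^{-1}\sim2^{-n}\sqrt{\pi n/2}.$$

Here $W(x)=\sup_{t\ge0}\{2tx-n\log\cosh(t/2)\}$. For $x\le n/4$, this is $n$ times the Kullback–Leibler divergence of Bernoulli$(\frac12+\frac{2x}n)$ from Bernoulli$(\frac12)$. For fixed $c\ge0$, it follows that

$$e^{-W(n/4-c)}=O(2^{-n}n^{2c}).$$

A bound of the form $P_c(T_n\ge x+c)\le Ae^{-W(x)}$, with $A$ constant, therefore requires $c\ge1/4$.
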